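# On the Limits of Timestep Redundancy for Bounded Data in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chávez showed that timestep conditioning is asymptotically redundant for optimal noise prediction when the clean-data energy concentrates, and asked whether this assumption can be relaxed for images and latents. We determine what remains true when the data are only assumed to lie in $[-m,m]^d$, with arbitrary dependence between coordinates. For a fixed schedule, redundancy has a sharp threshold at $\log d=\Lambda m^2$, where $\Lambda$ is an explicit function of the schedule. Above the threshold, the normalized risk gap vanishes for every distribution. Below it, an explicit distribution keeps the gap bounded away from zero. For fixed $m$ and fine schedules, the worst-case gap is asymptotic to
$$\frac{m^4}{64}\,\mathbb E[\mathrm{SNR}_t^2]\left(\frac{\log\log d}{\log d}\right)^2,$$
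and the same order is attained by data whose energy concentrates. We also obtain the exact minimax constant for estimating a Gaussian noise variance under bounded means, a problem whose rate was found by Kotekal.

## 1 Introduction

A diffusion model [2] normally gives its denoiser both a corrupted sample and a timestep. The second input can often be removed at little cost [3]. The usual explanation is that one high-dimensional sample reveals its own noise level.

Chávez [1] made this explanation precise for a fixed finite schedule. If $\|\mathbf x_0\|_2^2/d$ converges in probability to a known constant $C>0$ with $C\ne1$, the norm of the corrupted sample identifies the timestep. The optimal time-dependent and time-agnostic predictors then have the same normalized risk in the limit. He derives the concentration from bounded coordinates and weak dependence, and notes that global brightness and contrast may invalidate it for natural images.

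Pixel data are always bounded, whatever their dependence. In this work, we ask how much redundancy follows from boundedness alone, and answer with lower and upper bounds whose leading constants agree. The lower bounds use bounded textures that imitate a small amount of additional Gaussian noise. The upper bounds use a test that detects every such imitation, at the same dimension to leading exponential order.

## 2 Background

Fix a schedule $1>\bar\alpha_1>\dots>\bar\alpha_T>0$ with $T\ge2$. Write $\sigma_t^2=1-\bar\alpha_t$ and $\mathrm{SNR}_t=\bar\alpha_t/\sigma_t^2$. The corrupted sample is
$$\mathbf Z=\sqrt{\bar\alpha_t}\,\mathbf x_0+\sigma_t\boldsymbol\epsilon,$$
where $\mathbf x_0\sim q$, $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and $t\sim\mathrm{Unif}\{1,\dots,T\}$ are independent.

The optimal noise predictors are $\boldsymbol\eta_{TD}=\mathbb E[\boldsymbol\epsilon\mid\mathbf Z,t]$ and $\boldsymbol\eta_{TA}=\mathbb E[\boldsymbol\epsilon\mid\mathbf Z]$, with mean squared errors $R_{TD}$ and $R_{TA}$. By orthogonality, the normalized gap is
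$$G(q):=\frac{R_{TA}-R_{TD}}{d}=\min_{\phi}\frac1d\,\mathbb E\|\boldsymbol\eta_{TD}-\phi(\mathbf Z)\|_2^2.\tag{1}$$
We study its worst case,
$$G_d^*(m)=\sup\{G(q):q\text{ is supported on }[-m,m]^d\}.$$

The proof of Theorem 3 in [1] applies to every $q$ and every estimator $\hat t(\mathbf Z)$. It gives
$$G(q)\le2\sqrt{6\,P(\hat t\ne t)}.\tag{2}$$
Indeed, let $t'$ be a conditionally independent copy of $t$ given $\mathbf Z$. Then $2dG(q)$ is the second moment of $\|\boldsymbol\eta_{TD}(\mathbf Z,t)-\boldsymbol\eta_{TD}(\mathbf Z,t')\|_2$. This variable has fourth moment at most $48d^2$ and is nonzero with probability at most $2P(\hat t\neq t)$. Cauchy–Schwarz gives (2).

Throughout, $N$ is a standard normal variable independent of everything else. We write $\xi_n$ for the largest zero of the $n$th probabilists' Hermite polynomial. These zeros increase with $n$ and satisfy $\xi_n<2\sqrt n$ and $\xi_n^2/(4n)\to1$ [15, Ch. VI].

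## 3 The Cost of Removing Timesteps on Bounded Data

We establish three results. The first measures how well two noise scales can be separated when the signal is bounded but otherwise arbitrary. The second locates the dimension at which a fixed schedule becomes redundant. The third computes the worst-case gap when the schedule is too fine to be identified.

### 3.1 Separation of Two Noise Scales

Suppose that two noise variances have ratio $1-\rho$, where $\rho\in(0,1)$. Define
$$\kappa=\sqrt{1-\rho^2},\qquad\lambda=\frac{\rho}{1+\kappa},\qquad A_n=\sqrt\kappa\,\xi_n.$$

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds for all $\rho\in(0,1)$ and $n\ge2$, with*
$$I_n=\frac{c_0\sqrt{1-\lambda}}{n^4}\,\lambda^{2n},\qquad J_n=\frac{81n^2}{1-\lambda}\,\lambda^{2n}.$$

*(a) There is a function $L:\mathbb R\to[3/4,5/4]$ such that, for every $|a|\le A_n$,*
$$\mathbb E\,L(\sqrt\rho\,a+\sqrt{1-\rho}\,N)\le1,\qquad\mathbb E\,\frac1{L(\sqrt\rho\,a+N)}\le1-I_n.$$

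*(b) There is a probability measure $\mu$ on at most $n+1$ points of $[-A_n,A_n]$, with even moments at most those of $N$, such that for $X\sim\mu$ and all $0\le r\le\rho$,*
$$\chi^2\big(\mathrm{Law}(\sqrt r\,X+\sqrt{1-r}\,N)\,\big\|\,\mathcal N(0,1)\big)\le J_n.$$

Part (a) gives a test between timesteps $s<s'$. Set
$$\beta=1-\frac{\bar\alpha_{s'}}{\bar\alpha_s},\qquad\rho=1-\frac{\sigma_s^2}{\sigma_{s'}^2},\tag{3}$$
and take the least $n\ge2$ with $A_n\ge m/\sqrt\beta$. The coordinates of $\mathbf Z/\sigma_{s'}$ have the form $\sqrt\rho\,a_i+\sqrt{1-\rho}\,\epsilon_i$ at time $s$, and $\sqrt\rho\,a_i+\epsilon_i$ at time $s'$. In both cases $|a_i|\le m/\sqrt\beta$.

The *pairwise test* chooses $s'$ if $\prod_iL(Z_i/\sigma_{s'})>e^{dI_n/2}$, and chooses $s$ otherwise. By Markov's inequality, both error probabilities are at most $e^{-dI_n/2}$ for every fixed $\mathbf x_0\in[-m,m]^d$. Dependence between the clean coordinates therefore plays no role.

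Part (b) shows that this test has the best possible exponent. Suppose that $n\to\infty$, that $A_n\sim m/\sqrt\beta$, and that $\rho$ stays away from $1$. Then
$$\log\frac1{I_n}\sim\log\frac1{J_n}\sim2n\log\frac1\lambda\sim\frac{m^2}{2\beta}\cdot\frac{\operatorname{artanh}\kappa}{\kappa}.\tag{4}$$

### 3.2 A Sharp Dimension Threshold

For $s<s'$, let $\beta$, $\rho$ and $\kappa$ be determined by (3), and define
$$\Lambda_{s,s'}=\frac{\operatorname{artanh}\kappa}{2\beta\kappa},\qquad\Lambda=\max_{1\le s<T}\Lambda_{s,s+1}.$$

**Theorem 2.** *Fix the schedule, and let $m_d>0$ be any sequence.*

*(a) If $\limsup_{d\to\infty}\Lambda m_d^2/\log d<1$, then for some $c>0$ and all large $d$,*
$$G_d^*(m_d)\le\exp(-d^{c}).$$
*Moreover, one estimator, which does not depend on $q$, recovers the timestep with error probability at most $\exp(-d^c)$ for every $\mathbf x_0\in[-m_d,m_d]^d$.*

*(b) If $\liminf_{d\to\infty}\Lambda m_d^2/\log d>1$ and $s$ attains the maximum defining $\Lambda$, then*
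$$\liminf_{d\to\infty}G_d^*(m_d)\ge\frac1{4T}\Big(1-\frac{\sigma_s}{\sigma_{s+1}}\Big)^2>0.$$

For fixed $m$, part (a) gives the conclusion of [1] without energy concentration, weak dependence, or the condition $C\neq1$. Part (b) shows where this extension ends. As $m$ grows, the dimension needed for redundancy over all data of amplitude $m$ is
$$\boxed{d=\exp\big((1+o(1))\,\Lambda m^2\big).}$$
Since $\operatorname{artanh}\kappa\ge\kappa$, we have $\Lambda\ge1/(2\beta)$ for every step $\beta=1-\bar\alpha_{s+1}/\bar\alpha_s$ of the schedule. For schedules with small steps, exact identification is thus out of reach in the worst case.

### 3.3 The Exact Worst-Case Gap

We next fix the amplitude and let the schedule become fine.

**Theorem 3.** *Fix $m>0$ and a continuously differentiable function $\alpha:[0,1]\to(0,1)$ with $\alpha'<0$. Let $\bar\alpha_t=\alpha(t/T)$, where $T=T_d$ satisfies*
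$$T\,\frac{\log\log d}{\log d}\to\infty,\qquad\log T=d^{o(1)}.$$
*Then*
$$\boxed{G_d^*(m)=(1+o(1))\,\frac{m^4}{64}\left(\frac{\log\log d}{\log d}\right)^2\int_0^1\Big(\frac{\alpha(u)}{1-\alpha(u)}\Big)^2du.}\tag{5}$$
*Moreover, for each $C\in[0,m^2)$ there are distributions $q_d$ on $[-m,m]^d$ with $\|\mathbf x_0\|_2^2/d\xrightarrow{P}C$ for which $G(q_d)$ is at least the right-hand side of (5) with $m$ replaced by $m-\sqrt C$.*

The constant can be read as follows. On the scale $\theta_t=-\log\bar\alpha_t$, bounded data can imitate a time shift of length
$$D_d=\frac{m^2\log\log d}{2\log d},$$
and asymptotically no more. The best estimate of $\theta_t$ then has error $D_d/2$. This causes a relative error $D_d\,\mathrm{SNR}_t/4$ in $\sigma_t$, whose mean square is (5).

The same argument applies to a classical estimation problem.

**Corollary 1.** *Fix $m>0$ and $0<v_0<v_1$, and observe $\mathbf Y\sim\mathcal N(\mathbf x,v\mathbf I_d)$. Then*
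$$\inf_{\hat v}\ \sup_{\|\mathbf x\|_\infty\le m,\ v\in[v_0,v_1]}\mathbb E(\hat v-v)^2=(1+o(1))\,\frac{m^4}{16}\left(\frac{\log\log d}{\log d}\right)^2.$$

## 4 Assumptions on the Data and Finite-Dimensional Consequences

### 4.1 The role of weak dependence

The boundedness and weak-dependence conditions of [1] give $\operatorname{Var}\|\mathbf x_0\|_2^2=O(d)$. Suppose also that $C_d=\mathbb E\|\mathbf x_0\|_2^2/d\to C\ne1$. The clipped norm estimator of [1], with $C_d$ in place of $C$, then estimates $\sigma_t$ with mean squared error $O(1/d)$. For the schedules of Theorem 3, Lemma 1 in the appendix and Cauchy–Schwarz give $G(q)\le d^{-1/2+o(1)}$.

Weak dependence is therefore unnecessary for convergence, but it changes the worst-case rate from logarithmic to polynomial. By the last statement of Theorem 3, convergence of the energy in probability is not enough to do so.

### 4.2 Images and latent representations

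The obstruction is already present at the size of CIFAR-10, where $d=3072$ and $m=1$. Apply Theorem 1(b) with $n=4$ and $\rho=1/12$. Then $\lambda<0.042$ and $J_4<1.4\cdot10^{-8}$. Since $\xi_4^2=3+\sqrt6$, a texture with independent pixels $\sqrt{0.18}\,X_i$ lies in $[-1,1]^d$.

Corrupt this texture to any level $\bar\alpha\le1/3$. The signal fraction is $r=0.18\bar\alpha/(1-0.82\bar\alpha)<1/12$. The result is therefore within total variation $\sqrt{dJ_4}<0.01$ of the zero image corrupted to level $0.82\bar\alpha$. In the linear schedule of [2], whose steps are at most $0.02$, these levels are more than nine steps apart.

Unbounded latents are covered whenever $P(\|\mathbf x_0\|_\infty>m_d)\to0$ for a sequence $m_d$ as in Theorem 2(a), because (2) holds for all $q$. By a union bound, it suffices that $P(|x_{0,i}|>u)\le2e^{-u^2/(2v)}$ for all $i$ and $u>0$, with $2v\Lambda<1$. No independence is needed.

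## 5 Related Work

The question, the risk gap and inequality (2) come from Chávez [1]. Sun et al. [3] study the removal of noise conditioning across several model families, and Sahraee-Ardakan et al. [5] study the stability of the resulting samplers. Quantitative guarantees have used structure in the data, such as low intrinsic dimension [4] or a spiked covariance model [6].

Shen [7] determines minimax rates for estimating the noise level under a known signal law, assuming low covering complexity or strong log-concavity. Neither condition covers arbitrary distributions on the cube. His lower bound hides the noise level in a single variance-mixture law, building on deconvolution arguments such as [9], and our examples use the same device. He points out that his results do not give lower bounds on denoising error. Theorems 2 and 3 give such bounds for noise prediction.

The closest statistical result is due to Kotekal [8], who proved that variance estimation under bounded means has minimax rate $(\log\log d/\log d)^2$. He uses cumulants for the upper bound and moment matching for the lower bound. The order in Corollary 1 is his, and together with (2) it already yields qualitative redundancy for fixed $m$ and $T$. Our contributions are the exact constant, the sharp threshold for growing amplitude, and the matching bounds on the prediction gap.

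Gauss–Hermite quadrature was used to imitate Gaussian inputs by Wu and Verdú [10] and by Polyanskiy and Wu [12], who also reweight its nodes by a Gaussian factor. Theorem 1(b) adapts these constructions. Lower bounds on the divergence between a bounded-input mixture and one fixed Gaussian appear in [11]. In our problem the signal is arbitrary under both hypotheses, which is the difficulty addressed by Theorem 1(a). Detecting excess variance through polynomial positivity goes back to Lindsay [13], and estimation from pairwise tests to Le Cam and Birgé [14].

## 6 Discussion

The examples in our lower bounds have a single global variable that sets the contrast of a fine texture. Given this variable, the pixels are independent. Thus one global contrast variable, a source of dependence anticipated in [1], is asymptotically as harmful as any dependence on the cube.

The weight $\mathrm{SNR}_t^2$ in (5) also locates the cost. In the worst case, the timestep is most valuable at low noise, where a faint texture and a small change in noise level call for different predictions.

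## 7 Conclusion

Boundedness alone makes timestep conditioning asymptotically redundant for optimal noise prediction. For a fixed schedule, this holds uniformly over the data for amplitudes below $\sqrt{(\log d)/\Lambda}$ and fails above it, to leading order. For fixed amplitude and fine schedules, the worst-case gap decays at the logarithmic rate (5), whose constant cannot be improved.

## Limitations and Open Problems

Our results concern population-optimal predictors and worst-case data, and we report no experiments. Theorem 3 keeps the schedule away from zero noise. Its constant is asymptotic and should not be used as a numerical prediction at practical image sizes. We leave open:

- the exact constant when the limiting energy $C>0$ is prescribed;
- the worst-case gap when the smallest noise variance is comparable to $D_d$;
- the effect of these examples on sample quality along the reverse process.

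## A Proofs

Let $\gamma=\mathcal N(0,1)$, let $\varphi_v$ be the density of $\mathcal N(0,v)$, and write $\varphi=\varphi_1$. The orthonormal Hermite polynomials are defined by $e^{uz-z^2/2}=\sum_kh_k(u)z^k/\sqrt{k!}$. We use four classical facts; see [15], and [16] for (H4).

- **(H1) Mehler's formula.** For $0\le r<1$,
$$M_r(u,u'):=\sum_kr^kh_k(u)h_k(u')=\frac1{\sqrt{1-r^2}}\exp\frac{2ruu'-r^2(u^2+u'^2)}{2(1-r^2)}.$$
- **(H2) Christoffel–Darboux.** If $h_n(\xi)=0$, then $\sum_{k<n}h_k(\xi)h_k(u)=\sqrt n\,h_{n-1}(\xi)h_n(u)/(u-\xi)$. Also $h_n'=\sqrt n\,h_{n-1}$.
- **(H3) Gauss quadrature.** There is a probability measure $\gamma_n$ on the zeros of $h_n$ that agrees with $\gamma$ on polynomials of degree below $2n$. By Markov's remainder formula, all its even moments are at most those of $\gamma$.
- **(H4)** $|h_k(u)|\le e^{u^2/4}$ for real $u$.

We also use the identities
$$\rho=\frac{2\lambda}{1+\lambda^2},\qquad\kappa=\frac{1-\lambda^2}{1+\lambda^2}=1-\rho\lambda,\qquad\log\frac1\lambda=\operatorname{artanh}\kappa.\tag{6}$$

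### A.1 Proof of Theorem 1(a)

We construct a bounded function $f$ with nonpositive mean at the smaller noise level. At the larger level, its mean will be positive and will control its second moment. Here $c$ and $K$ denote positive absolute constants.

**Step 1: a generating function.** For $z,z'\in\mathbb C$, put $\zeta=\zeta_1+i\zeta_2=\sqrt{\kappa/\rho}\,(z+z')$. Define real functions $f_{jk}$ by
$$\Psi(y)=e^{zz'}\frac{\varphi_{1-\lambda}(y-\zeta)}{\varphi(y)}=\sum_{j,k\ge0}f_{jk}(y)\frac{z^jz'^k}{\sqrt{j!\,k!}}.$$
We have $\kappa/\rho=(1-\lambda^2)/(2\lambda)$ and
$$4\operatorname{Re}(zz')\le(\operatorname{Re}(z+z'))^2-(\operatorname{Im}(z+z'))^2+|z-z'|^2.\tag{7}$$
Maximizing over real $y$, and then using (7) and the parallelogram law, gives
$$\|\Psi\|_\infty=\frac{\exp\big(\operatorname{Re}(zz')+\frac{\zeta_1^2}{2\lambda}+\frac{\zeta_2^2}{2(1-\lambda)}\big)}{\sqrt{1-\lambda}}\le\frac1{\sqrt{1-\lambda}}\exp\frac{|z|^2+|z'|^2}{2\lambda^2}.\tag{8}$$
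In particular, Taylor coefficients in $(z,z')$ commute with expectations over $y$.

Now use $\varphi(x)\varphi_{1-\rho}(y-\sqrt\rho x)=\varphi(y)\varphi_{1-\rho}(x-\sqrt\rho y)$ and $\rho(1-\lambda)+1-\rho=\kappa$. With $u=x/\sqrt\kappa$, we obtain
$$\varphi(x)\,\mathbb E\Psi(\sqrt\rho x+\sqrt{1-\rho}N)=e^{zz'}\varphi_\kappa\big(x-\sqrt\kappa(z+z')\big)=\varphi_\kappa(x)\,e^{uz-z^2/2}e^{uz'-z'^2/2}.$$
Comparing coefficients,
$$\mathbb Ef_{jk}(\sqrt\rho x+\sqrt{1-\rho}N)=\frac{\varphi_\kappa(x)}{\varphi(x)}\,h_j(u)h_k(u).\tag{9}$$

**Step 2: the function $f$.** Write $\xi=\xi_n$. Since $\pm\xi$ are zeros of $h_n$,
$$P(u)=\frac{u^2h_n(u)}{u^2-\xi^2}=h_n(u)+\frac\xi2\Big(\frac{h_n(u)}{u-\xi}-\frac{h_n(u)}{u+\xi}\Big)$$
is a polynomial of degree $n$. Expand it as $P=\sum_{k\le n}p_kh_k$.

The left side of the identity in (H2) has squared $L^2(\gamma)$ norm $\sum_{k<n}h_k(\xi)^2$. Letting $u\to\xi$ in the same identity shows that this equals $nh_{n-1}(\xi)^2$. Hence $h_n/(u-\xi)$ has norm one, and so does $h_n/(u+\xi)$. It follows that
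$$\sum_k|p_k|\le\sqrt{n+1}\,(1+\xi)\le4n.$$

Set $f=\sum_kp_kf_{nk}$. Since $h_nP\le0$ on $[-\xi,\xi]$, equation (9) gives
$$\mathbb Ef(\sqrt\rho a+\sqrt{1-\rho}N)\le0\qquad\text{for }|a|\le A_n.\tag{10}$$

Apply Cauchy's estimate to (8) on the circles $|z|^2=\lambda^2n$ and $|z'|^2=\lambda^2k$. For $k=0$ this means setting $z'=0$, with $0^0=1$. Since $j!\le e\sqrt n\,(j/e)^j$ for $0\le j\le n$,
$$\|f\|_\infty\le Kn^{3/2}(1-\lambda)^{-1/2}\lambda^{-2n}.\tag{11}$$

**Step 3: the mean at the larger noise level.** Fix $|a|\le A_n$, and let $\mathbb E_a$ denote expectation over $y=\sqrt\rho a+N$. Averaging (9) over $x\sim\mathcal N(a,1)$, and using that $h_nP$ is even, gives
$$\mathbb E_af=e^{-a^2/2}\int\cosh(\sqrt\kappa au)\,h_n(u)P(u)\,\gamma(du).$$
Write $h_nP=h_n^2+\xi^2Q$ with $Q=h_n^2/(u^2-\xi^2)$. Orthogonality gives $\int Q\,d\gamma=0$, and $Q(u)\big(\cosh(\sqrt\kappa au)-\cosh(\sqrt\kappa a\xi)\big)\ge0$ everywhere. Therefore
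$$\mathbb E_af\ge e^{-a^2/2}\int\cosh(\sqrt\kappa au)\,h_n(u)^2\,\gamma(du).\tag{12}$$
The probability measure $h_n^2\,d\gamma$ has second moment $2n+1\ge n$, and $w\mapsto\cosh\sqrt w$ is convex and increasing. Since $|a|\le2\sqrt{\kappa n}$, Jensen's inequality yields
$$\mathbb E_af\ge\tfrac12\exp\big(|a|\sqrt{\kappa n}-a^2/2\big)\ge\tfrac12.\tag{13}$$

We also need a finer bound. Put $b=|a|\sqrt{\kappa/n}\in[0,2]$, and let $\tau\in[\sqrt2-1,1]$ solve $\tau^2+b\tau=1$. The addition formula reads
$$h_n(x+N)=\sum_{i=0}^n\binom ni^{1/2}\frac{x^i}{\sqrt{i!}}\,h_{n-i}(N).$$
So the right side of (12) equals $e^{-(1-\kappa)a^2/2}$ times
$$\mathbb E\,h_n(\sqrt n\,b+N)^2=\sum_{i=0}^n\binom ni\frac{(nb^2)^i}{i!}=\frac{n!}{(n\tau^2)^n}\sum_{i=0}^n\Big(\frac{(nb\tau)^i}{i!}\Big)^2\frac{(n\tau^2)^{n-i}}{(n-i)!}.$$
Keep only the term $i=\lfloor nb\tau\rfloor$, for which $n-i=\lceil n\tau^2\rceil$. By Stirling's formula and $n\tau^2\ge1/3$,
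$$\frac{(nb\tau)^i}{i!}\ge\frac{c\,e^{nb\tau}}{\sqrt n},\qquad\frac{(n\tau^2)^{n-i}}{(n-i)!}\ge\frac{c\,e^{n\tau^2}}{\sqrt n}.$$
Using also $n!\ge\sqrt n\,(n/e)^n$, we get
$$\mathbb E_af\ge\frac cn\,\tau^{-2n}\exp\Big(n(\tau^2+2b\tau-1)-\frac{(1-\kappa)a^2}2\Big).\tag{14}$$

**Step 4: the second moment.** A Gaussian integral gives
$$\mathbb E_a|\Psi|^2=\frac1{\sqrt{1-\lambda^2}}\exp\Big(2\operatorname{Re}(zz')+\frac{\zeta_1^2}{1+\lambda}+\frac{\zeta_2^2}{1-\lambda}+\frac{2\sqrt\rho\,a\zeta_1-\rho\lambda a^2}{1+\lambda}\Big).$$
By (6) and (7), the exponent is at most
$$\frac{|z|^2+|z'|^2}{\lambda}+\frac{2b\sqrt n\,(|z|+|z'|)}{1+\lambda}-\frac{(1-\kappa)a^2}{1+\lambda}.$$
Let $\omega=\lambda/(1+\lambda)$. Apply Cauchy's estimate, now in $L^2$, on $|z|^2=\lambda\tau n$ and $|z'|^2=\lambda\tau k$. In the resulting bound on $\mathbb E_af_{nk}^2$, each of the two indices $j=n,k$ contributes the factor
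$$\frac{j!}{(\lambda\tau j)^j}\exp\Big(\tau j+\frac{2b\sqrt{n\lambda\tau j}}{1+\lambda}\Big)\le e\sqrt n\,\Big(\frac{e^{\tau-1}}{\lambda\tau}\Big)^n\exp\big(2nb\sqrt{\tau\omega(1-\omega)}\big).$$
Here we used $j\le n$ and $e^{\tau-1}\ge\tau$.

Combine these bounds using $\sum_k|p_k|\le4n$, and divide by (14). Since $(1-\kappa)a^2\big(\frac1{1+\lambda}-\frac12\big)=n\omega^2b^2$,
$$\frac{\mathbb E_af^2}{\mathbb E_af}\le\frac{Kn^4\lambda^{-2n}}{\sqrt{1-\lambda}}\,e^{n\Xi},$$
where
$$\begin{aligned}\Xi&=-(1-\tau)^2-2b\tau+4b\sqrt{\tau\omega(1-\omega)}-\omega^2b^2\\&=-(1-\tau-\omega b)^2-2b\big(\sqrt\omega-\sqrt{(1-\omega)\tau}\big)^2\le0.\end{aligned}$$

**Step 5: the test.** Let $B=Kn^4(1-\lambda)^{-1/2}\lambda^{-2n}$ with $K$ large enough. By (11) and Step 4, $\|f\|_\infty\le B$ and $\mathbb E_af^2\le B\,\mathbb E_af$ for all $|a|\le A_n$.

Put $L=1+f/(4B)$. The first claimed inequality is (10). For the second, use $(1+w)^{-1}\le1-w+2w^2$ for $|w|\le1/4$, followed by (13):
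$$\mathbb E_a\frac1L\le1-\frac{\mathbb E_af}{4B}+\frac{\mathbb E_af^2}{8B^2}\le1-\frac{\mathbb E_af}{8B}\le1-\frac1{16B}.\qquad\blacksquare$$

### A.2 Proof of Theorem 1(b)

Let $\psi(u)=\sqrt\kappa\,e^{(1-\kappa)u^2/2}$, and let $\tilde\mu$ be the image of $\psi\,d\gamma_n$ under $u\mapsto\sqrt\kappa u$. It has $n$ atoms in $[-A_n,A_n]$. The same operation applied to $\gamma$ returns $\gamma$.

The function $\psi$ is even with nonnegative Taylor coefficients. By (H3), all even moments of $\tilde\mu$, including its total mass, are at most those of $\gamma$. Define $\mu$ by placing the missing mass at $0$. By (H1), $\psi=(1-\lambda^2)\sum_k\lambda^{2k}h_k^2$. The terms with $k<n$ are integrated exactly by $\gamma_n$, so the missing mass is at most $\lambda^{2n}$.

Pass a signed measure $\pi$ through the channel $x\mapsto\sqrt\rho x+\sqrt{1-\rho}N$. The output has density $\int M_{\sqrt\rho}(x,\cdot)\,\pi(dx)$ with respect to $\gamma$. Its squared $L^2(\gamma)$ norm is
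$$\|\pi\|_\rho^2:=\iint M_\rho\,d\pi\,d\pi.$$
For $r=\rho$, the divergence to be bounded is $\|\mu-\gamma\|_\rho^2$.

Substituting (6) into (H1) gives
$$\psi(u)\psi(u')\,M_\rho(\sqrt\kappa u,\sqrt\kappa u')=(1-\lambda^2)\,M_\lambda(u,u')^2.$$
By (H4), (H3) and $\xi_n^2\le4n$,
$$\int|h_jh_k|\,d\gamma_n\le\int e^{u^2/2}d\gamma_n\le\sqrt e\int e^{(1-\frac1{4n})u^2/2}\,d\gamma=2\sqrt{en}.$$
We may therefore expand the square of $M_\lambda$ and integrate term by term:
$$\|\tilde\mu-\gamma\|_\rho^2=(1-\lambda^2)\sum_{j,k}\lambda^{j+k}\Big(\int h_jh_k\,d\gamma_n-\mathbf 1_{j=k}\Big)^2.$$
The squares vanish for $j+k<2n$. The others are at most $4en$, since for $j=k$ both terms lie in $[0,2\sqrt{en}]$. Thus
$$\|\tilde\mu-\gamma\|_\rho^2\le4en(1-\lambda^2)\frac{(2n+1)\lambda^{2n}}{(1-\lambda)^2}\le\frac{64n^2\lambda^{2n}}{1-\lambda}.$$
The added atom has norm at most $\lambda^{2n}/\sqrt\kappa\le\lambda^n/\sqrt{1-\lambda}$. The triangle inequality proves the claim for $r=\rho$.

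For $r<\rho$, apply the further channel $y\mapsto\sqrt{r/\rho}\,y+\sqrt{1-r/\rho}\,N$ with fresh noise. It preserves $\gamma$ and cannot increase $\chi^2$. $\blacksquare$

### A.3 Two Lemmas Relating the Gap to the Noise Scale

Throughout this subsection, $\sigma_t\ge\sigma_->0$ for all $t$. The first lemma rests on the integration by parts behind de Bruijn's identity.

**Lemma 1.** *For compactly supported $q$ and any estimator $\hat\sigma(\mathbf Z)\in[0,1]$,*
$$\sqrt{G(q)}\le\Big(\frac1d\,\mathbb E\Big[\Big(1-\frac{\hat\sigma}{\sigma_t}\Big)^2\|\boldsymbol\eta_{TD}\|_2^2\Big]\Big)^{1/2}+\frac{\sqrt{2+\log T}}{\sigma_-}\Big(\frac2d\Big)^{1/4}.$$

*Proof.* Let $p_t$ be the density of $\mathbf Z$ given $t$. Set $\bar p=T^{-1}\sum_sp_s$, and let $\ell_t=\log(p_t/(T\bar p))$ be the log posterior probability of $t$. Its gradient grows at most linearly, and $\mathbb E[\nabla\ell_t(\mathbf Z)\mid\mathbf Z]=0$. Tweedie's formula states that $\boldsymbol\eta_{TD}=-\sigma_t\nabla\log p_t(\mathbf Z)$. Hence
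$$\mathbb E\|\nabla\ell_t\|_2^2=\mathbb E\langle\nabla\ell_t,\nabla\log p_t\rangle=-\mathbb E\frac{\langle\nabla\ell_t(\mathbf Z),\boldsymbol\epsilon\rangle}{\sigma_t}=-\mathbb E\frac{\ell_t(\mathbf Z)(\|\boldsymbol\epsilon\|_2^2-d)}{\sigma_t^2},$$
where the last step is Gaussian integration by parts in $\boldsymbol\epsilon$.

Since $P(-\ell_t(\mathbf Z)>u)\le Te^{-u}$, the $L^2$ norm of $\ell_t(\mathbf Z)$ is at most $2+\log T$. Cauchy–Schwarz gives $\mathbb E\|\nabla\ell_t\|_2^2\le\sigma_-^{-2}\sqrt{2d}\,(2+\log T)$. To finish, take $\phi=-\hat\sigma\nabla\log\bar p$ in (1) and write
$$\boldsymbol\eta_{TD}-\phi=(1-\hat\sigma/\sigma_t)\,\boldsymbol\eta_{TD}-\hat\sigma\nabla\ell_t.\qquad\blacksquare$$

**Lemma 2.** *Let $\mathbf X$ have i.i.d. bounded coordinates with $\mathbb EX_1^4\le3$. Let $U\ge0$ be independent of $\mathbf X$, let $\bar x\in\mathbb R$, and let $q$ be the law of*
$$\mathbf x_0=e^{-U/2}\,\bar x\,\mathbf 1+\sqrt{1-e^{-U}}\;\mathbf X.\tag{15}$$
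*Put $V=1-\bar\alpha_te^{-U}$ and $r=1-\sigma_t^2/V$. Suppose that $1/d\le\delta\le1$ and that, for every possible value of $r$,*
$$\chi^2\big(\mathrm{Law}(\sqrt rX_1+\sqrt{1-r}N)\,\big\|\,\gamma\big)\le\delta^2/d.$$
*Then, with $K$ depending only on $\sigma_-$,*
$$\sqrt{G(q)}\ge\sqrt\Gamma-K\delta^{1/4},\qquad\Gamma:=\mathbb E\,\frac{\operatorname{Var}(\sigma_t\mid V)}{V}.$$

*Proof.* We have
$$\mathbf Z=\sqrt{1-V}\,\bar x\mathbf 1+\sqrt V\,\mathbf Y,\qquad\mathbf Y=\sqrt r\,\mathbf X+\sqrt{1-r}\,\boldsymbol\epsilon.$$
Both $V$ and $1-r$ lie in $[\sigma_-^2,1]$. Given $(t,U)$, the coordinates of $\mathbf Y$ are i.i.d. with a density $p$. Squared Hellinger distance is at most $\chi^2$, so $\|\sqrt p-\sqrt\varphi\|_{L^2}^2\le\delta^2/d$.

Call the *Gaussian model* the one in which $\mathbf Y$ is replaced by an independent standard Gaussian vector. Squared Hellinger distance is subadditive over products. The laws of $(t,U,\mathbf Z)$ in the two models are therefore within total variation $\delta$.

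*The predictor given $U$ is nearly linear.* The vector $\boldsymbol\eta^*=\mathbb E[\boldsymbol\epsilon\mid\mathbf Z,t,U]$ has coordinates $-\sqrt{1-r}\,(p'/p)(Y_i)$. The operator $\mathcal A=2\partial_y+y$ annihilates $\sqrt\varphi$, so integration by parts gives
$$\int\Big(\frac{p'}p+y\Big)^2p\,dy=\|\mathcal A\sqrt p\|_{L^2}^2=\big\langle\sqrt p-\sqrt\varphi,\ \mathcal A^*\mathcal A\sqrt p\big\rangle,$$
where $\mathcal A^*\mathcal A\sqrt p=\big(y^2-2-2p''/p+(p'/p)^2\big)\sqrt p$. Conditionally on $(t,U)$,
$$\frac{p'}{p}(y)=-\frac{\mathbb E[\epsilon_1\mid Y_1=y]}{\sqrt{1-r}},\qquad\frac{p''}p(y)=\frac{\mathbb E[\epsilon_1^2-1\mid Y_1=y]}{1-r}.$$
Jensen's inequality and $\mathbb EY_1^4\le K$ show that $\|\mathcal A^*\mathcal A\sqrt p\|_{L^2}\le K$. Consequently,
$$\mathbb E\|\boldsymbol\eta^*-\sqrt{1-r}\,\mathbf Y\|_2^2\le Kd\delta.$$

*Removing $U$.* Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, so that $\sqrt{1-r}\,\Pi\mathbf Y=\sigma_t\Pi\mathbf Z/V$. Put $S=\|\Pi\mathbf Z\|_2^2/d$ and $\hat V=\max\{S,\sigma_-^2\}$. In the Gaussian model, $\mathbb E(S-V)^2\le2/d$. We also have
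$$(1/V-1/\hat V)^4\le K\min\{1,(S-V)^2\},$$
so the left side has expectation at most $K\delta$ in the true model. There $\mathbb ES^2\le\mathbb EY_1^4\le K$, and Cauchy–Schwarz yields
$$\mathbb E\|\Pi\boldsymbol\eta^*-\sigma_t\Pi\mathbf Z/\hat V\|_2^2\le Kd\sqrt\delta.$$
Conditioning on $(\mathbf Z,t)$ gives the same bound with $\boldsymbol\eta_{TD}$ in place of $\boldsymbol\eta^*$.

*The gap.* The map $F\mapsto\Pi(F-\mathbb E[F\mid\mathbf Z])$ is a contraction in $L^2$. With $g(\mathbf Z)=\mathbb E[\sigma_t\mid\mathbf Z]\in[0,1]$, it follows that
$$\sqrt{G(q)}\ge\Big(\mathbb E\Big[\frac S{\hat V^2}\,(\sigma_t-g(\mathbf Z))^2\Big]\Big)^{1/2}-K\delta^{1/4}.$$
The weight $S/\hat V^2$ is a bounded Lipschitz function of $S$, equal to $1/V$ at $S=V$. Keep the function $g$ fixed, pass to the Gaussian model, and replace the weight by $1/V$. This changes the expectation by at most $K(\delta+d^{-1/2})\le K\sqrt\delta$. In the Gaussian model, $t$ and $\mathbf Z$ are conditionally independent given $V$, so the resulting expectation is at least $\Gamma$. $\blacksquare$

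### A.4 Proof of Theorem 2

*(a)* Enlarging $m_d$, we may assume $\Lambda m_d^2=(1-\nu)\log d$ for a fixed $\nu\in(0,1)$. For fixed $s$, increasing $s'$ increases $\beta$ and decreases $\kappa$. Since $\operatorname{artanh}(\kappa)/\kappa$ is increasing, $\Lambda_{s,s'}\le\Lambda_{s,s+1}\le\Lambda$.

By (4), every pairwise test has $I_n\ge d^{-1+\nu-o(1)}$. Let $\hat t$ be the timestep that wins all its tests, or $1$ if there is none. For every $\mathbf x_0$ in the cube, its error probability is at most $T\exp(-d^{\nu-o(1)})$. Inequality (2) gives the bound on the gap.

*(b)* Decreasing $m_d$, we may assume $\Lambda m_d^2=(1+\nu)\log d$ with $\nu\in(0,1)$. By (1), the gap is at least $2/T$ times the gap for $t$ uniform on $\{s,s+1\}$. We work with this two-step schedule.

Take $\beta$ and $\rho$ from (3), and let $n$ be the largest integer with $A_n\le m_d/\sqrt\beta$. In (15), let $\bar x=0$, let the coordinates of $\mathbf X$ have the law $\mu$ of Theorem 1(b), and let $U$ be uniform on $\{0,-\log(1-\beta)\}$. Thus $\mathbf x_0$ is $\mathbf 0$ or $\sqrt\beta\,\mathbf X$ with equal probability, and lies in the cube.

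The possible values of $r$ are $0$ and $\bar\alpha_t\beta/(1-\bar\alpha_t+\bar\alpha_t\beta)$. The latter increases with $\bar\alpha_t$ and equals $\rho$ at $t=s$, so $r\le\rho$. By (4), $J_n=d^{-1-\nu+o(1)}$. Lemma 2 therefore applies with $\delta=d^{-\nu/4}$.

The event $V=\sigma_{s+1}^2$ has probability $1/2$, and given this event both timesteps are equally likely. Hence
$$\Gamma\ge\frac{(\sigma_{s+1}-\sigma_s)^2}{8\sigma_{s+1}^2}.$$
Multiplying by $2/T$ proves the claim. $\blacksquare$

### A.5 Proof of Theorem 3

Put $\theta_t=-\log\bar\alpha_t$ and $\sigma(\theta)=\sqrt{1-e^{-\theta}}$. The $\theta_t$ lie in a fixed compact subset of $(0,\infty)$, and $(\log\sigma)'(\theta_t)=\mathrm{SNR}_t/2$. We may take $\sigma_-^2=1-\alpha(0)$. The mean $\mathbb E[\mathrm{SNR}_t^2]$ converges to the integral in (5). So the right side of (5) is asymptotic to $D_d^2\,\mathbb E[\mathrm{SNR}_t^2]/16$.

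Suppose $\beta\to0$ with $\rho/\beta$ bounded above and below by positive constants. Then (4) becomes
$$\log\frac1{I_n}\sim\log\frac1{J_n}\sim\frac{m^2}{2\beta}\log\frac1\beta.\tag{16}$$
If $\beta\sim kD_d$ for a fixed $k>0$, this is asymptotic to $(\log d)/k$. Fix $\nu\in(0,1/4)$.

**Upper bound.** Let $D=(1+\nu)D_d$, and run the pairwise test on every pair with $\theta_{s'}-\theta_s\ge D$. These pairs have $\beta\ge1-e^{-D}$. Uniformly over them, $\rho/\beta$ is bounded above and below, and $\rho$ stays away from $1$.

The last expression in (16) decreases in $\beta$, and $I_n$ is bounded below when $\beta$ is bounded below. Hence all these tests have $I_n\ge d^{-1/(1+\nu)-o(1)}$. Since $\log T=d^{o(1)}$, the true timestep wins all its tests except with probability at most $\exp(-d^c)$, for some $c>0$.

Call a timestep a *survivor* if it loses no test. The $\theta$-values of any two survivors differ by less than $D$. Let $\hat\theta$ be the midpoint of the smallest and largest surviving values, or $\theta_1$ if none survives. Put $\hat\sigma=\sigma(\hat\theta)$. When the true timestep survives, $|\hat\theta-\theta_t|\le D/2$, and therefore
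$$\Big|1-\frac{\hat\sigma}{\sigma_t}\Big|\le(1+o(1))\,\frac D4\,\mathrm{SNR}_t.$$
On the complementary event the left side is bounded by a constant.

Jensen's inequality gives $\mathbb E[\|\boldsymbol\eta_{TD}\|_2^2\mid t]\le d$ and $\mathbb E\|\boldsymbol\eta_{TD}\|_2^4\le3d^2$. Use the first bound on the good event, and the second with Cauchy–Schwarz on its complement. Lemma 1 then yields, uniformly in $q$,
$$\sqrt{G(q)}\le(1+o(1))\,\frac D4\sqrt{\mathbb E[\mathrm{SNR}_t^2]}+d^{-1/4+o(1)}.$$
The last term is $o(D_d)$. Letting $\nu\downarrow0$ proves the upper bound.

**Lower bound.** Fix $C\in[0,m^2)$; the case $C=0$ gives (5). Put $\bar x=\sqrt C$, $m'=m-\bar x$ and
$$D=(1-\nu)\frac{m'^2\log\log d}{2\log d}.$$
Let $U$ be uniform on $[0,\nu D]\cup[(1-\nu)D,D]$. Take $\mu$ from Theorem 1(b), with $\rho=D/\sigma_-^2$ and with the largest $n$ such that $A_n\le m'/\sqrt D$. Define $q$ by (15), with $X_i\sim\mu$.

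Then $|x_{0,i}|\le\bar x+\sqrt D\,A_n\le m$. Also $\mathbb E\|\mathbf x_0-\bar x\mathbf 1\|_2^2/d=O(D)$, so $\|\mathbf x_0\|_2^2/d\to C$ in probability.

We have $r=\bar\alpha_t(1-e^{-U})/V\le\rho$. By (16), with $m'$ and $D$ in place of $m$ and $\beta$, we get $J_n=d^{-1/(1-\nu)+o(1)}$. Lemma 2 applies with $\delta=d^{-\nu/4}$, and its error term is $o(D)$. It remains to bound $\Gamma$.

Write $V=\sigma(W)^2$, where $W=\theta_t+U$. Given $W=w$, the timestep is uniform on the indices for which
$$\theta_t\in[w-D,\ w-(1-\nu)D]\ \cup\ [w-\nu D,\ w].$$
With probability $1-o(1)$ we have $W\in[\theta_1+D,\theta_T]$, and then both intervals lie in $[\theta_1,\theta_T]$.

The function $-\log\alpha$ has a positive, uniformly continuous derivative. The spacings of the $\theta_t$ in $[w-D,w]$ are therefore $O(1/T)=o(D)$, and they agree up to a factor $1+o(1)$. So each interval has conditional probability $1/2+o(1)$, uniformly in such $w$.

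The two intervals are $(1-2\nu)D$ apart. Hence
$$\frac{\operatorname{Var}(\sigma_t\mid W=w)}{\sigma(w)^2}\ge(1-o(1))\,\frac{(1-2\nu)^2D^2}{4}\,\big((\log\sigma)'(w)\big)^2.$$
Since $|W-\theta_t|\le D\to0$, averaging gives
$$\Gamma\ge(1-o(1))\,(1-2\nu)^2\,\frac{D^2}{16}\,\mathbb E[\mathrm{SNR}_t^2].$$
Letting $\nu\downarrow0$ sufficiently slowly with $d$ produces the required sequence $q_d$. $\blacksquare$

### A.6 Proof of Corollary 1

We may restrict to estimators with values in $[v_0,v_1]$, so the loss is bounded. Fix $\nu\in(0,1/4)$.

**Upper bound.** Take a grid in $[v_0,v_1]$ with $O(d)$ points and mesh at most $1/d$. Rounding $v$ to this grid changes the law of $\mathbf Y$ by $O(d^{-1/2})$ in total variation. It therefore changes the risk by $o(D_d^2)$.

For grid values $v<v'$, the coordinates of $\mathbf Y/\sqrt{v'}$ have the two forms in Theorem 1(a), with $\rho=1-v/v'$, $\beta=v'-v$ and $a_i=x_i/\sqrt\beta$. Test every pair with $\beta\ge(1+\nu)D_d$, and return the midpoint of the extreme survivors, or $v_0$ if there are none. By (16), the true value survives except with probability at most $\exp(-d^c)$. The risk is thus at most $(1+\nu)^2D_d^2/4+o(D_d^2)$.

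**Lower bound.** Take $D$ and $U$ as in the lower bound of Section A.5 with $C=0$. Choose $\mu$ in the same way, but with $\rho=D/v_0$. Use the prior in which $v$ is uniform on $[v_0,v_1]$ and, independently, $\mathbf x=\sqrt U\,\mathbf X$. Then $\|\mathbf x\|_\infty\le m$.

Put $W=v+U$. Since $U/W\le\rho$, Theorem 1(b) shows that the conditional law of $\mathbf Y$ given $(v,U)$ is within total variation $d^{-\nu/4}$ of $\mathcal N(\mathbf 0,W\mathbf I_d)$. The Bayes risk is therefore at least $\mathbb E\operatorname{Var}(v\mid W)-O(d^{-\nu/4})$.

The event $W\in[v_0+D,v_1]$ has probability $1-o(1)$. On this event the conditional law of $U$ given $W$ equals its prior, so
$$\operatorname{Var}(v\mid W)=\operatorname{Var}U\ge(1-2\nu)^2D^2/4.$$
Letting $\nu\downarrow0$ shows that the minimax risk is $(1+o(1))D_d^2/4$, as claimed. $\blacksquare$
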